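# RankTester: Instance-Optimal Auditing of Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box privacy audit scores the outputs of a mechanism with a critic and converts the scores into a lower confidence bound on a divergence. The main theorem of DP-Auditorium performs this conversion for the Rényi divergence. It requires a bounded critic and a sample size exponential in the bound, and later optimality results concern the worst case. This paper gives a conversion that accepts any critic, uses only the ranks of the scores, and is optimal on every individual mechanism. For each claim of $(\alpha,\epsilon)$-Rényi privacy with $\epsilon>0$, the resulting tester needs at most a constant multiple of the samples used by the best monotone test of the same scores, even a test designed for the audited mechanism. The constant depends only on $(\alpha,\epsilon)$. If the critic orders outputs by likelihood ratio, the comparison extends to all tests. The construction also covers every convex privacy definition that is closed under post-processing. In that generality it loses a logarithmic factor, which we show to be necessary.

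## 1 Introduction

A proof of differential privacy (DP) concerns an algorithm, while users are exposed to its implementation. Auditing checks the implementation by running it on two neighboring datasets and looking for evidence that the output distributions $P$ and $Q$ are too far apart. A run may be as expensive as training a model, so an audit should extract as much evidence as it can from each sample.

Kong, Muñoz Medina, Ribero and Syed [1] train a critic $h$ and evaluate a variational objective $R_\alpha^{h,n}$ on $n$ fresh samples from each distribution. Their Theorem 4.3 states that if $|h|<C$, then with probability $1-\beta$,

$$R_\alpha(P\|Q)\ge R_\alpha^{h,n}-\log\frac{1+\eta}{1-\eta}\quad\text{when}\quad n\ge \frac{\max\{3e^{2(\alpha-1)C},2e^{\alpha C}\}\log(2/\beta)}{\eta^2}.\tag{1}$$

The sample size in (1) is set by the range of the critic, whatever the mechanism. Moreover, the exponential factor has to be raised to $e^{2\alpha C}$ (Section 4.2).

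We replace the right-hand side of (1) by a statistic that is valid for every critic and every sample size. We then prove that it is nearly as powerful as any competing test, separately for each pair $(P,Q)$.

### 1.1 Contributions

- **A Rényi lower bound without boundedness.** Its confidence parameter is $K(\alpha,\epsilon)\log(2/\beta)$, independent of the critic, the output space and the sample size (Theorem 4.1(a)). It implies the corrected form of (1).
- **Optimality on every instance.** If a competing test detects a given violation with $n_0$ samples, our tester detects it with $O_{\alpha,\epsilon}(n_0)$ samples (Corollary 4.2).
- **Other privacy definitions.** A single explicit confidence region covers Rényi DP of all orders, pure DP, approximate DP and $f$-DP simultaneously. It needs $O(n_0\log n_0)$ samples, and this overhead is optimal for general definitions (Section 4.3).

Section 2 fixes notation, Section 3 defines the tester, and Section 4 states its guarantees. The longer proofs are in the appendix.

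### 1.2 Related work

**Rényi auditing.** Kutta, Askin and Dunsche [2] derive asymptotic lower bounds from density estimates. Sreekumar and Kato [3] prove deviation inequalities for Rényi divergence estimators. The closest successor to (1) is due to Kim, Varshney and Alabi [4]. For $d$-parameter classes of critics bounded by $C$, they obtain error $\tilde O(e^{2\alpha C}\sqrt{d/n})$. They also show that the dependence on $d$ and $n$ is minimax optimal for estimating the variational objective uniformly. These results do not compare a tester with the best test for a given mechanism.

**Other definitions.** González, Dulce Rubio, Ramdas and Ribero [5] sharpen the MMD tester of [1] and make it sequential. Kutta, Dunsche, Wei and Zikas [6] audit $f$-DP sequentially, within a logarithmic factor of the sample size needed for a fixed classifier. Shi, Wang and Ma [7] construct confidence bands for trade-off functions. Under monotone likelihood ratios they obtain local separation rates that are optimal up to logarithms. Koskela [8] applies binomial intervals to level sets of a learned score. These $f$-DP methods certify error rates one rejection region at a time, whereas our statistic pools the evidence from all thresholds.

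**Statistical tools.** Our statistic is a one-sided form of empirical likelihood [9], and its optimality is in the spirit of Hoeffding's theorem on likelihood ratio tests [10]. The comparison argument uses the reverse information projection, as in the theory of e-values [11]. Lemma A.1 adapts the convex minorant method of Sparre Andersen and Spitzer [12, 13], which Groeneboom and Pyke [14] used to study the Grenander estimator asymptotically. The lower bounds use soft covering [15] and standard betting tests.

## 2 Preliminaries

**Notation.** The samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ are independent and lie in a measurable space $\mathcal X$. A *critic* is a measurable function $h:\mathcal X\to\mathbb R$, either fixed or trained on separate samples. The *scores* are $x_i=h(X_i)$ and $y_i=h(Y_i)$. We write $\psi\mu$ for the image of a measure $\mu$ under a map or Markov kernel $\psi$.

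**Definition 2.1.** For $\alpha>1$, the Rényi divergence is
$$R_\alpha(P\|Q)=\tfrac1{\alpha-1}\log \mathbb E_Q[(dP/dQ)^\alpha],$$
with value $\infty$ if $P\not\ll Q$. A mechanism is $(\alpha,\epsilon)$-Rényi DP if $R_\alpha(P\|Q)\le\epsilon$ for all neighboring datasets.

Every bounded critic satisfies [16]
$$R_\alpha(P\|Q)\ge R^h_\alpha(P\|Q):=\tfrac{\alpha}{\alpha-1}\log\mathbb E_Pe^{(\alpha-1)h}-\log\mathbb E_Qe^{\alpha h}.\tag{2}$$
Replacing the expectations by sample means gives $R_\alpha^{h,n}$.

The next definition follows the axioms of Kifer and Lin [17].

**Definition 2.2.** A *privacy divergence* $D$ assigns a value in $(-\infty,\infty]$ to each pair of distributions on a common space, subject to two conditions.

1. $D(\psi P\|\psi Q)\le D(P\|Q)$ for every Markov kernel $\psi$.
2. On each finite space, every set $\{(p,q):D(p\|q)\le\tau\}$ is closed and convex.

Examples are $R_\alpha$ for $1<\alpha\le\infty$ [18] and the hockey-stick divergences $\sup_A\{P(A)-\gamma Q(A)\}$. The class is closed under adding constants and taking suprema, so it also expresses whole Rényi curves and $f$-DP.

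**Definition 2.3.** A *test* maps the samples to a rejection probability. It has *level* $\beta$ for the claim $D\le\tau$ if it rejects with probability at most $\beta$ under every pair satisfying the claim. A test on $\mathbb R$ is *monotone* if it is nondecreasing in each $x_i$ and nonincreasing in each $y_i$.

Comparing $R_\alpha^{h,n}$ with a threshold is a monotone test of the scores. So are the hockey-stick tester of [1] and threshold attacks with binomial confidence intervals.

**Definition 2.4.** A critic is *ideal* for $(P,Q)$ if $dP/d(P+Q)$ is almost everywhere a nondecreasing function of $h$. A *competitor of level $\beta$* is either

- a monotone test on $\mathbb R$ of level $\beta$, applied to the scores; or
- if $h$ is ideal, any test on $\mathcal X$ of level $\beta$.

A competitor may be designed with full knowledge of $(P,Q)$.

## 3 Testing Framework

We look for the most private pair of score distributions that is consistent with the data. A candidate pair is inconsistent if the $x_i$ are too large for it or the $y_i$ are too small.

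**Definition 3.1.** For a distribution $\mu$ on $\mathbb R$, let
$$\Lambda^+(\mu;x)=\sup_{u:\int u\,d\mu\le1}\ \sum_{i=1}^n\log u(x_i)=\sup_u\Big\{\sum_{i=1}^n\log u(x_i)-n\int(u-1)\,d\mu\Big\},\tag{3}$$
where $u$ ranges over bounded nondecreasing functions $\mathbb R\to[0,\infty)$. The two expressions agree by optimizing the scale of $u$. Define $\Lambda^-$ in the same way with nonincreasing functions. For $t\ge0$, set
$$L_D^t(x,y)=\inf\{D(\mu\|\nu):\ \Lambda^+(\mu;x)+\Lambda^-(\nu;y)\le t\}.\tag{4}$$

The empirical distributions are feasible in (4), because $\log u\le u-1$.

**Lemma 3.2.** The statistic $L=L^t_D$ has the following properties.

1. $L(\psi(x),\psi(y))\le L(x,y)$ for nondecreasing $\psi$. In particular, $L$ depends only on the relative order of the scores.
2. $L$ is nondecreasing in each $x_i$, and nonincreasing in each $y_i$ and in $t$.
3. The infimum in (4) is attained by distributions on a known set of at most $4n+1$ points.

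*Proof.* Composition with $\psi$ preserves monotonicity, so
$$\Lambda^\pm(\psi\mu;\psi(x))\le\Lambda^\pm(\mu;x).\tag{5}$$
Together with post-processing, this gives the first property. The second is immediate from (3) and (4).

For the third, let $\psi$ fix the scores and collapse each open interval between or beyond them to one of its points. By (5), this preserves feasibility and does not increase $D$. On the resulting finite set, $\Lambda^\pm$ are suprema of affine functions. The feasible set is therefore compact and convex, and $D$ is lower semicontinuous on it. ∎

For $D=R_\alpha$, computing (4) amounts to minimizing the convex function $\sum_j\mu_j^\alpha\nu_j^{1-\alpha}$ over this convex set.

> **Algorithm 1 (RankTester).**
> **Inputs:** sample access to $P$ and $Q$; critic $h$; claim $D\le\tau$; sample size $n$; confidence parameter $t$.
> 1. Draw $n$ samples from each distribution and compute their scores $x,y$.
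> 2. Compute $L_D^t(x,y)$.
> 3. Report a violation if $L_D^t(x,y)>\tau$.

## 4 Guarantees for the Framework

### 4.1 Divergence lower bound

Define
$$t_n(\beta)=\Big(\sqrt{\log(1/\beta)}+\sqrt{2\log n+4}\Big)^2.$$

**Theorem 4.1.** For every $\alpha>1$ and $\epsilon>0$ there is a constant $K=K(\alpha,\epsilon)$ such that the following hold for all distributions $P,Q$, all critics $h$, all $n\ge1$ and all $\beta\in(0,1)$.

**(a) Rényi bound.** If $t\ge K\log(2/\beta)$, then with probability at least $1-\beta$,
$$\max\{R_\alpha(P\|Q),\epsilon\}\ge L^t_{R_\alpha}.$$

**(b) Simultaneous bound.** If $t\ge t_n(\beta)$, then with probability at least $1-\beta$,
$$D(P\|Q)\ge L_D^t\quad\text{for every privacy divergence }D.$$

**(c) Optimality.** Let $t\ge0$, let $D$ be a privacy divergence, and let $T$ be a competitor of level $\beta'$ for the claim $D\le\tau$ that uses $n$ samples from each distribution. Then
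$$\Pr(L_D^t>\tau)\ge\Pr(T\text{ rejects})-e^t\beta'.$$

Part (a) says that Algorithm 1 has level $\beta$ for every claim $R_\alpha\le\tau$ with $\tau\ge\epsilon$. Part (c) compares tests at the same sample size. Together, they show that RankTester at level $\beta$ nearly matches the power of every competitor whose level is a suitable fixed power of $\beta/2$.

The absence of $\log n$ in (a) is the delicate point. The proof of (b) shows that the true score distributions are feasible in (4), which costs $\log n$. The proof of (a) instead constructs a data-dependent pair that fits the samples more closely and still satisfies the claim.

### 4.2 Rényi tester

**Corollary 4.2.** Let $\beta\le1/3$ and $\epsilon>0$. Suppose that a competitor of level $\beta$ for the claim $R_\alpha\le\epsilon$ rejects $(P,Q)$ with probability at least $1-\beta$ using $n_0$ samples. Then Algorithm 1 with $t=K\log(2/\beta)$ has level $\beta$, and it rejects $(P,Q)$ with probability at least $1-\beta$ whenever
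$$n\ge(40K+42)\,n_0.$$

*Proof.* Run the competitor on an odd number $k$ of disjoint blocks and take a majority vote. This preserves monotonicity. Both error probabilities become at most $(4\beta(1-\beta))^{k/2}\le\beta^{k/20}$. By Theorem 4.1(c), Algorithm 1 fails to reject with probability at most $(1+e^t)\beta^{k/20}$. This is at most $2\beta^2\le\beta$ when
$$k\ge 40+20t/\log(1/\beta).\tag{6}$$
Finally, $t\le2K\log(1/\beta)$. ∎

We now compare this guarantee with (1). First, the sample size printed in (1) is too small for large $C$. Let $\mathcal X=\{0,1\}$, $P(1)=1$, $Q(1)=1/(2n)$, and $h(1)=-h(0)=c$ with $0<c<C$. With probability at least $1/2$, no $Y_i$ equals $1$. In that case $R_\alpha^{h,n}=2\alpha c$, while $R_\alpha(P\|Q)=\log(2n)$. For $\eta=1/2$ and $\beta=1/3$, the conclusion of (1) therefore forces $n\ge e^{2\alpha c}/6$.

With the corrected exponent, the variational bound is a deterministic relaxation of ours.

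**Proposition 4.3.** Let $\eta\in(0,1)$ and $n\ge2e^{2\alpha C}t/\eta^2$. For every sample and every nondecreasing $g:\mathbb R\to[-C,C]$,
$$L^t_{R_\alpha}\ge R_\alpha^{g\circ h,n}-\frac{2\alpha-1}{\alpha-1}\log\frac1{1-\eta}.$$

Thus one statistic covers all rescalings and clippings of the critic, including those chosen after seeing the data.

The relaxation can lose a polynomial factor. Take $P(1)=1$, $Q(1)=1/2$ and the claim $R_\alpha\le\log2-\gamma$, with $\gamma$ small. Every critic bounded by $C$ has
$$R^h_\alpha\le\log2-\log(1+e^{-2\alpha C}).$$
To guarantee detection through (2), one needs $e^{2\alpha C}=\Omega(1/\gamma)$ and $\eta=O(\gamma)$. The corrected form of (1) then asks for $\Omega(\gamma^{-3})$ samples. On the other hand, every pair satisfies $R_\alpha\ge\frac\alpha{\alpha-1}\log P(A)-\log Q(A)$, so a threshold attack needs only $O_\alpha(\gamma^{-2})$ samples. By Corollary 4.2, with $K=K(\alpha,1/2)$, so does RankTester.

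### 4.3 Other privacy definitions

**Corollary 4.4.** Let $\beta\le1/3$. Suppose that a competitor of level $\beta$ for a claim $D\le\tau$ rejects $(P,Q)$ with probability at least $1-\beta$ using $n_0$ samples. Then Algorithm 1 with $t=t_n(\beta)$ has the same two guarantees whenever
$$n\ge c\,n_0\Big(1+\frac{\log n_0}{\log(1/\beta)}\Big),$$
where $c$ is an absolute constant.

*Proof.* Use (6), together with $t_n(\beta)\le2\log(1/\beta)+4\log n_0+4\log(n/n_0)+8$. ∎

This version also preserves error exponents exactly, because $t_n(e^{-nE'})=nE'+o(n)$. By Theorem 4.1(c), for any $0<E'<E$, RankTester at level $e^{-nE'}$ has at least the power of any competitor of level $e^{-nE}$, up to $o(1)$.

Neither the logarithm in Corollary 4.4 nor the condition $\epsilon>0$ in Corollary 4.2 can be removed, by any tester. Given a claim, call a family of pairs with a common ideal critic *$(n_0,n)$-hard* if both of the following hold:

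- Each pair is rejected with probability at least $2/3$ by some monotone test of level $1/3$ with $n_0$ samples.
- Every test of level $1/3$ with $n$ samples rejects some pair in the family with probability at most $1/2$.

**Proposition 4.5.**

1. For all large $n$, there is a claim $D\le\tau$ with an $(O(n/\log n),n)$-hard family. The claim consists of finitely many linear constraints on hockey-stick divergences.
2. For every $a\ge1$ and all sufficiently large $n$, the claim $R_\alpha\le0$ has an $(O(n/a^2),n)$-hard family.

The implied constants are absolute.

## 5 Conclusion

Once a critic is chosen, the ranks of its scores suffice to audit Rényi privacy within a constant factor of the best monotone test, on every mechanism. For an ideal critic the same holds against all tests. As with (1), the guarantees concern the evaluation of a given critic and do not account for the cost of training it. We have not optimized $K(\alpha,\epsilon)$, and the value given by the proof is large. At practical sample sizes, the explicit parameter $t_n(\beta)$ is the one to use.

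## Appendix A. Additional lemmas and proofs

### A.1 Proof of Theorem 4.1(b)

**Lemma A.1.** Let $x_1,\dots,x_n$ be independent with law $\mu$. For $\lambda>0$ and $\theta=\lambda/(1+\lambda)$,
$$\mathbb E\,e^{\theta\Lambda^\pm(\mu;x)}\le e^{\lambda(\log n+2)}.$$

*Proof.* Compose with the quantile function of $\mu$, and reflect if necessary. It then suffices to bound $G=\sup_w\sum_i\log w(U_i)$, where the $U_i$ are uniform on $(0,1)$ and $w\ge0$ is nonincreasing with $\int w\le1$.

Write the order statistics as $U_{(i)}=S_i/S_{n+1}$, where $S_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponentials. With $w_i=w(U_{(i)})$, monotonicity gives $\sum_{i\le n}w_iE_i\le S_{n+1}$. Hence
$$\sum_{i\le n}\log w_i\le E_{n+1}+\sum_{i\le n}\big(\log w_i+(1-w_i)E_i\big).$$

Split $\{1,\dots,n\}$ into blocks according to the faces of the greatest convex minorant of $(i,S_i)_{0\le i\le n}$. On a block of length $k$ and total increment $z$, the walk lies above its chord. Summation by parts gives $\sum w_iE_i\ge(z/k)\sum w_i$ on that block. Maximizing over each $w_i$, we see that the block contributes at most
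$$I_k(z)=z-k-k\log(z/k).$$
Thus $G\le E_{n+1}+\sum_{\text{blocks}}I_k(z)$.

Put $s=1-\theta$ and
$$g(a)=\Gamma(a+1)(e/a)^a=\int_{\mathbb R}(1+z/a)_+^a\,e^{-z}\,dz.$$
The integrand is nondecreasing in $a>0$. Integration against the gamma density therefore gives
$$m_k:=\mathbb E\,e^{\theta I_k(S_k)}=\frac{g(sk)}{s\,g(k)}\le\frac1s=1+\lambda.$$

The faces have lengths $(k_1,\dots,k_r)$ exactly when each block lies above its chord and the slopes increase. Almost surely, exactly one cyclic shift of a block lies above its chord. So, given the increment of a block of length $k$, this event has probability $1/k$. Also, exactly one ordering of the blocks has increasing slopes. Consequently,
$$\mathbb E\,e^{\theta\sum_{\text{blocks}}I_k(z)}=\sum_r\frac1{r!}\sum_{k_1+\dots+k_r=n}\prod_{j=1}^r\frac{m_{k_j}}{k_j}.$$
This is at most the coefficient of $z^n$ in $\exp((1+\lambda)\sum_kz^k/k)=(1-z)^{-1-\lambda}$, which equals $\prod_{k\le n}(1+\lambda/k)\le e^{\lambda(\log n+1)}$. Multiplying by $\mathbb Ee^{\theta E_{n+1}}=1+\lambda\le e^\lambda$ proves the lemma. ∎

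Apply the lemma to the two independent samples. Markov's inequality gives
$$\Pr\big(\Lambda^+(hP;x)+\Lambda^-(hQ;y)>t\big)\le\exp\Big(\lambda(2\log n+4)-\frac{\lambda t}{1+\lambda}\Big).$$
For $t=t_n(\beta)$ and $\lambda^2=\log(1/\beta)/(2\log n+4)$, the right-hand side equals $\beta$. Outside this event $(hP,hQ)$ is feasible in (4), so $L_D^t\le D(hP\|hQ)\le D(P\|Q)$ for every $D$. ∎

### A.2 Proof of Theorem 4.1(a)

We may assume that $\tau=\max\{R_\alpha(P\|Q),\epsilon\}$ is finite. Put
$$M=e^{(\alpha-1)\tau},\qquad \ell=\log(2/\beta),\qquad\kappa=1-e^{-(\alpha-1)\epsilon/\alpha}.$$
We will choose an absolute constant $c$, and then constants $A_0,A_1,B,B'$ depending only on $(\alpha,\epsilon)$, in that order. If $n<B'\ell$, then $t_n(\beta)=O_{\alpha,\epsilon}(\ell)$ and part (b) applies. So assume $n\ge B'\ell$.

**Step 1: reduction to an extremal pair.** Let $\psi$ be the quantile function of $hQ$, and let $r=(d(hP)/d(hQ))\circ\psi$. The scores are distributed as the images under $\psi$ of a sample with density $r$ and a uniform sample on $(0,1)$. Also $\int r^\alpha\le M$. By Lemma 3.2(1), removing $\psi$ can only increase $L$.

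Now replace $r$ by its nondecreasing rearrangement. Then apply the map $z\mapsto s+(1-s)z$ to the first sample, where $s\in[0,1)$. Both operations make that sample stochastically larger, so they make $L$ stochastically larger by Lemma 3.2(2). The first preserves $\int r^\alpha$, and the second multiplies it by $(1-s)^{1-\alpha}$. We may therefore assume that the $y_i$ are uniform and that the $x_i$ have a nondecreasing density $r$ with $\int r^\alpha=M$.

Let $W$ be the distribution with density $\omega=r^\alpha/M$. The set $I=\{\omega>1\}$ is an interval ending at $1$. Since $\min(\omega,1)\le\omega^{1/\alpha}$,
$$W(I)-|I|=1-\int\min(\omega,1)\ge1-M^{-1/\alpha}\ge\kappa.\tag{7}$$

Let $F$ be the distribution function of $r$. Steps 2–4 are carried out twice. Each run takes a uniform sample $(U_l)_{l\le n}$, a deterministic distribution $V$ on $[0,1]$, an exponent $b$ and a constant $A$:

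| Run | $U_l$ | $V$ | $b$ | $A$ |
|---|---|---|---|---|
| 0 | $F(x_l)$ | $FW$ | $2\alpha$ | $A_0=c+1$ |
| 1 | $y_l$ | $W$ | $2-2\alpha$ | $A_1=\dfrac{2(c+1)(2\alpha-1)}{(\alpha-1)\kappa^2}$ |

**Step 2: a partition and a good event.** Let $J$ be the largest integer with $2B\ell\sum_{j\le J}j^3\le n$, and let $m=n/(2\sum_{j\le J}j^3)$. We take $B'$ large enough that $J\ge4/\kappa$. Then $B\ell\le m\le9B\ell$.

Partition $[0,1]$, from right to left, into intervals $I_1,\dots,I_{2J}$ of lengths $k_i/n$, where
$$k_i=mj_i^3,\qquad j_i=\min(i,2J+1-i).$$
Each length is at most $2/J$. Let $N_i$ be the number of sample points in $I_i$, and set
$$\zeta_i=N_i/k_i-1,\qquad w_i=V(I_i),\qquad\sigma^2=\sum_iw_i^2/k_i.$$
By Cauchy–Schwarz, $\sigma^2\ge1/n$. Consider the following events.

- **(E1)** $|N_i-k_i|\le c\sqrt{\ell k_i}\,j_i^{1/4}$ for all $i$.
- **(E2)** For all $i$ and $\lambda\in[0,1]$, the numbers of points in the leftmost and in the rightmost $\lambda$-fraction of $I_i$ are both within $c\sqrt{\ell N_i}\,j_i^{1/4}$ of $\lambda N_i$.
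- **(E3)** $|\sum_iw_i\zeta_i|\le c\sigma\sqrt\ell$.

For $B\ge c^2$, the Chernoff bound shows that (E1) fails at $i$ with probability at most $2e^{-c^2\ell\sqrt{j_i}/3}$.

For (E2), use the inequality $\Pr(\|F_N-F\|_\infty>z)\le2e^{-2Nz^2}$ for an empirical distribution function $F_N$ [19], conditionally on $N_i$. Failure at $i$ has probability at most $2e^{-2c^2\ell\sqrt{j_i}}$.

The sum in (E3) is the centered sum over the sample of the function equal to $w_i/k_i$ on $I_i$. This function lies in $[0,\sigma/\sqrt\ell]$, and the total variance is at most $\sigma^2$. Bernstein's inequality bounds the failure probability by $2e^{-c^2\ell/(2+2c/3)}$.

Since $\ell\ge\log2$, a large absolute constant $c$ makes the sum of all these probabilities at most $e^{-\ell}=\beta/2$. From now on, assume (E1)–(E3) in both runs.

**Step 3: a corrected histogram.** Define
$$\xi_i=-\operatorname{sign}(b)\,\frac{A\sqrt\ell}{\sigma}\Big(\frac{w_i}{k_i}-\frac1n\Big).$$
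Direct calculation gives
$$\sum_ik_i\xi_i=0,\qquad\sum_ik_i\xi_i^2\le A^2\ell,\qquad b\sum_iw_i\xi_i=-|b|A\sigma\sqrt\ell\Big(1-\frac1{n\sigma^2}\Big).\tag{8}$$
We have $|\xi_i|\le A/\sqrt B$ and $|\zeta_i|\le c/\sqrt B$. Take $B$ large enough that both bounds are at most $1/8$. Then the function $\varphi$ equal to $\varphi_i=1+\zeta_i+\xi_i$ on $I_i$ is a positive probability density.

By (E1), (8) and Cauchy–Schwarz,
$$\sum_iw_i\zeta_i^2\le c^2\ell\,\sigma\Big(\sum_i\frac{j_i}{k_i}\Big)^{1/2}\le\frac{2c^2\sigma\sqrt\ell}{\sqrt B},\qquad
\sum_iw_i\xi_i^2\le\frac A{\sqrt B}\sum_iw_i|\xi_i|\le\frac{A^2\sigma\sqrt\ell}{\sqrt B}.$$
There is a constant $C_b$ such that $(1+z)^b\le1+bz+C_bz^2$ for $|z|\le1/4$. For $B$ large, the quadratic terms contribute at most $|b|\sigma\sqrt\ell$ to $\int\varphi^b\,dV$. Together with (E3) and (8), this yields
$$\int\varphi^b\,dV\le1+|b|\sigma\sqrt\ell\,\Big[c+1-A\Big(1-\frac1{n\sigma^2}\Big)\Big].\tag{9}$$

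Write $\varphi^{(0)}$ and $\varphi^{(1)}$ for the densities from the two runs, and let $\rho=2\alpha(c+1)\sqrt{\ell/n}$. In run 0, the bracket in (9) equals $(c+1)/(n\sigma^2)$. Since $\sigma\ge n^{-1/2}$, the right-hand side of (9) is at most $1+\rho$.

In run 1, by (7), the $W$-mass of the union of the cells meeting $I$ exceeds its length by at least $\kappa-2/J\ge\kappa/2$. Hence
$$n\sigma^2-1=\sum_i\frac{(w_i-k_i/n)^2}{k_i/n}\ge\Big(\sum_i|w_i-k_i/n|\Big)^2\ge\kappa^2.$$
It follows that $1-1/(n\sigma^2)\ge\kappa^2/2$. The bracket is then at most $-(c+1)\alpha/(\alpha-1)$, and the right-hand side of (9) is at most $1-\rho$.

Let $\mu_0$ have density $(\varphi^{(0)}\circ F)\,r$, and let $\nu_0$ have density $\varphi^{(1)}$. Cauchy–Schwarz gives
$$e^{(\alpha-1)R_\alpha(\mu_0\|\nu_0)}=M\int(\varphi^{(0)}\circ F)^\alpha(\varphi^{(1)})^{1-\alpha}\,dW\le M\sqrt{(1+\rho)(1-\rho)}\le M.\tag{10}$$

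**Step 4: the corrected histogram fits the sample.** For a distribution $\pi$ on $[0,1]$, write
$$\tilde\pi=\frac{n\pi+m\delta_0+m\delta_1}{n+2m}.$$
We show that $\Lambda^\pm(\tilde\varphi;U)=O_{\alpha,\epsilon}(\ell)$. The partition and (E2) are symmetric under reflection, so it suffices to treat $\Lambda^+$.

Let $d_i=10c\sqrt{\ell m}\,j_i^{7/4}$ for $i\le2J$, let $d_{2J+1}=d_1$, and put $e_i=d_{i+1}-d_i$. Then
$$\sum_ie_i=0,\qquad d_{i+1}\ge d_i/4,\qquad|e_i|\le30c\sqrt{\ell m}\,j_i^{3/4}.$$
Since $\sum_j j^{-3/2}<\infty$, we have $\sum_ie_i^2/k_i=O(\ell)$. For $B$ large, also $|e_i|\le k_i/8$ and $d_1\le m$.

Give each sample point in $I_i$ the weight
$$a_i=\frac{k_i\varphi_i-e_i}{N_i}=1+\frac{k_i\xi_i-e_i}{N_i}\in[1/2,3/2].$$
By (8) and $N_i\ge7k_i/8$,
$$\sum_iN_i(a_i-1)=0,\qquad\sum_iN_i(a_i-1)^2=O((A^2+1)\ell).\tag{11}$$

Fix $z\in I_i$, and let $\lambda$ be the fraction of $I_i$ to the right of $z$. The error allowed in (E2), multiplied by $a_i$, is at most $d_i/4$. So the total weight in $[z,1]$ is at most
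$$\sum_{i'<i}(k_{i'}\varphi_{i'}-e_{i'})+\lambda(k_i\varphi_i-e_i)+\frac{d_i}4
=n\int_z^1\varphi+d_1-(d_i+\lambda e_i)+\frac{d_i}4.$$
Because $d_i+\lambda e_i\ge\min(d_i,d_{i+1})\ge d_i/4$, this is at most $n\int_z^1\varphi+m\le(n+2m)\,\tilde\varphi([z,1])$.

Let $u\ge0$ be nondecreasing with $\int u\,d\tilde\varphi\le1$, and let $a(l)$ be the weight of $U_l$. Integrating the last bound over the level sets of $u$ gives $\sum_la(l)u(U_l)\le n+2m$. Now use $\log z\le z-1$, the inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, and (11):
$$\sum_l\log u(U_l)=\sum_l\log\big(a(l)u(U_l)\big)-\sum_iN_i\log a_i\le2m+O((A^2+1)\ell)=O_{\alpha,\epsilon}(\ell).$$

**Step 5: conclusion.** The map $\pi\mapsto\tilde\pi$ is a Markov kernel, so (10) gives $R_\alpha(\tilde\mu_0\|\tilde\nu_0)\le\tau$. The distribution $\tilde\mu_0$ is the image of $\tilde\varphi^{(0)}$ under the quantile function $F^{-1}$, extended by the identity outside $(0,1)$. This nondecreasing map sends $F(x_l)$ to $x_l$ almost surely. By (5) and Step 4,
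$$\Lambda^+(\tilde\mu_0;x)+\Lambda^-(\tilde\nu_0;y)\le K\ell$$
for a constant $K=K(\alpha,\epsilon)$. Hence, for $t\ge K\ell$, we have $L^t_{R_\alpha}\le\tau$ with probability at least $1-\beta$. ∎

### A.3 Proof of Theorem 4.1(c)

If no pair satisfies $D\le\tau$, then $L^t_D>\tau$ always, by Lemma 3.2(3). Otherwise, post-processing shows that every pair of equal distributions satisfies the claim.

**Finite spaces.** Let the scores have laws $p,q$ on a finite set $\mathcal J\subset\mathbb R$. Let $\mathcal N$ be the compact convex set of pairs on $\mathcal J$ with $D\le\tau$. Let $T$ have level $\beta'$ on $\mathcal N$. We treat two cases.

- **Monotone case.** Here $T$ is monotone. Let $\mathcal C$ consist of the pairs $(a,b)$ for which some $(a',b')\in\mathcal N$ has $a\le a'$ and $b\ge b'$ in the stochastic order.
- **Ideal case.** Here $p_iq_j<p_jq_i$ for all $i<j$. Let $\mathcal C=\mathcal N$.

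In both cases $\mathcal C$ is compact and convex, and $T$ has level $\beta'$ on $\mathcal C$.

Choose $(a,b)\in\mathcal C$ maximizing $\sum_j p_j\log a_j+\sum_j q_j\log b_j$. The maximum is finite, because $\mathcal C$ contains the pair of uniform distributions. Set $u_j=p_j/a_j$ and $v_j=q_j/b_j$, with $0/0=0$. First-order optimality gives
$$\sum_ju_ja_j'+\sum_jv_jb_j'\le2\quad\text{for all }(a',b')\in\mathcal C,\tag{12}$$
with equality at $(a,b)$.

We claim that (12) also holds for some nondecreasing $\bar u\ge u$ and nonincreasing $\bar v\ge v$.

In the monotone case, take $\bar u_j=\max_{i\le j}u_i$ and $\bar v_j=\max_{i\ge j}v_i$. Given $(a',b')\in\mathcal C$, move each mass $a'_j$ down, and each mass $b'_j$ up, to an index attaining the corresponding maximum. The new pair lies in $\mathcal C$, and applying (12) to it proves the claim.

In the ideal case, $u$ and $v$ are already monotone. To see this, fix $i<j$. Then $p_j,q_i>0$, and so $a_j,b_i>0$. Merging $i$ into $j$, or $j$ into $i$, is a post-processing of $(a,b)$. Hence (12) gives
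$$(v_j-v_i)b_i\le(u_i-u_j)a_i,\qquad(u_i-u_j)a_j\le(v_j-v_i)b_j.$$
If either of $u_i-u_j$ and $v_j-v_i$ is positive, then both are. Multiplying the two inequalities then gives $a_jb_i\le a_ib_j$, so
$$p_jq_i=u_jv_ia_jb_i\le u_iv_ja_ib_j=p_iq_j.$$
This is a contradiction, and the claim follows.

Let $\psi:\mathbb R\to\mathcal J$ be nondecreasing and fix $\mathcal J$. If $D(\mu\|\nu)\le\tau$, then $(\psi\mu,\psi\nu)\in\mathcal C$. Inserting $\bar u\circ\psi$ and $\bar v\circ\psi$ into the second form of (3) gives
$$\Lambda^+(\mu;x)+\Lambda^-(\nu;y)\ge\log Z,\qquad Z=\prod_{l=1}^nu_{x_l}v_{y_l}.$$
By Lemma 3.2(3), $Z>e^t$ therefore implies $L_D^t>\tau$. Since $Z$ is the likelihood ratio of the sample under $(p,q)$ against $(a,b)$,
$$\mathbb E_{p,q}T\le\Pr\nolimits_{p,q}(Z>e^t)+e^t\,\mathbb E_{a,b}T\le\Pr\nolimits_{p,q}(L_D^t>\tau)+e^t\beta'.\tag{13}$$

**Monotone competitors in general.** Take increasing finite grids whose union is dense in $\mathbb R$ and contains all atoms of $hP$ and $hQ$. Round each $x_l$ up and each $y_l$ down to the grid, sending points beyond its ends to the nearest end.

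Almost surely, ties between scores occur only at atoms. So, with probability tending to one, all scores lie between the ends of the grid and rounding preserves their relative order. On that event, rounding leaves $L_D^t$ unchanged and does not decrease $T$. Apply (13) to the rounded scores and pass to the limit.

**Arbitrary competitors with an ideal critic.** Write $dP/d(P+Q)=g\circ h$, with $g:\mathbb R\to[0,1]$ nondecreasing. For an integer $m$, partition $\mathbb R$ into intervals according to the value of $\lfloor mg\rfloor$. Merge intervals of zero $(hP+hQ)$-mass into their neighbors. This defines a nondecreasing map $\psi$ onto a finite set. The laws $p,q$ of the quantized scores fall under the ideal case above.

Let $\mathcal K$ be the kernel that sends $j$ to the normalized restriction of $P+Q$ to $\{\psi\circ h=j\}$. The densities of $\mathcal Kp$ and $P$ with respect to $P+Q$ differ by at most $1/m$, so their total variation distance is at most $1/m$. The same holds for $\mathcal Kq$ and $Q$.

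Apply $\mathcal K$ to each quantized score and then run $T$. By post-processing, the resulting test has level $\beta'$. Its rejection probability under $(p,q)$ is at least $\mathbb E_{P,Q}T-2n/m$. Apply (13) and Lemma 3.2(1), and let $m\to\infty$. ∎

### A.4 Proof of Proposition 4.3

Let $w=e^{(\alpha-1)(g-C)}$ and $f=e^{\alpha(g-C)}$. Both are nondecreasing, with values in $[e^{-2\alpha C},1]$. Let $\bar w$ be the mean of the $w(x_i)$, and let $\bar f$ be the mean of the $f(y_i)$. Fix a pair $(\mu,\nu)$ that is feasible in (4). Since $\Lambda^\pm\ge0$, each of the two terms in the constraint is at most $t$.

Insert $u\propto e^{\lambda w}$ into $\Lambda^+$, with $\lambda=-\log(1-\eta)\ge\eta+\eta^2/2$. Using $e^{\lambda w}\le1+(e^\lambda-1)w$, we get
$$\frac{\eta^2}2\bar w\ge\frac tn\ge\lambda\bar w-\frac\eta{1-\eta}\int w\,d\mu.$$
Hence $\int w\,d\mu\ge(1-\eta)\bar w$.

Insert $u\propto e^{-\eta f}$ into $\Lambda^-$. Using $e^{-\eta f}\le1-(\eta-\eta^2/2)f$, we get
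$$\frac{\eta^2}2\int f\,d\nu\ge\frac tn\ge-\eta\bar f+\Big(\eta-\frac{\eta^2}2\Big)\int f\,d\nu.$$
Hence $\int f\,d\nu\le\bar f/(1-\eta)$.

Substituting both bounds into (2), for the pair $(\mu,\nu)$ and the critic $g$, completes the proof. ∎

### A.5 Proof of Proposition 4.5

**Lemma A.2.** Suppose $Z(x,y)$ has mean at most $0$ under every pair satisfying the claim. Suppose also that $\mathbb EZ\ge\Delta>0$ and $\mathbb EZ^2\le V$ under $(P,Q)$, and that $|Z|\le2V/\Delta$. Then some test with $O(V/\Delta^2)$ samples has level $1/3$ and rejects $(P,Q)$ with probability at least $2/3$. It is monotone if $Z$ is nondecreasing in $x$ and nonincreasing in $y$.

*Proof.* Let $\lambda=\Delta/(4V)$, so that $|\lambda Z|\le1/2$. Reject when $\prod_l(1+\lambda Z(x_l,y_l))\ge3$. Markov's inequality gives the level. Under $(P,Q)$,
$$\mathbb E(1+\lambda Z)^{-1}\le1-\lambda\Delta+2\lambda^2V=1-\Delta^2/(8V).$$
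With $n_0$ samples, the probability of not rejecting is therefore at most $3e^{-n_0\Delta^2/(8V)}$. ∎

For both parts of the proposition, let $k=\lfloor\frac14\log_2n\rfloor$ and $\mathcal X=\{0,\dots,k\}$, with the identity as critic. Let $A_j=[j,\infty)$, and define $Q$ by $Q(A_j)=4^{-j}$ for $0\le j\le k$. Throughout, $n$ is large.

**Part 1.** Let $P_0$ have likelihood ratio $r_j\propto1+j/k$ with respect to $Q$. Then $r_j\in[1/2,2]$, and consecutive values differ by at least $1/(2k)$. For $1\le j\le k$, set $\gamma_j=(r_{j-1}+r_j)/2$ and
$$H_j(P',Q')=\sup_A\{P'(A)-\gamma_jQ'(A)\}.$$

Put $s=1/(20\sqrt n)$. For $S\subseteq\{1,\dots,k\}$, define $P_S$ by
$$P_S(A_j)=P_0(A_j)+s2^{-j}\mathbf 1\{j\in S\}.$$
The mass at $j$ changes by at most $s2^{-j}$, so the likelihood ratios change by $O(n^{-1/4})=o(1/k)$. They remain positive and increasing, and they exceed $\gamma_j$ exactly on $A_j$. Consequently,
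$$H_j(P_S,Q)=H_j(P_0,Q)+s2^{-j}\mathbf 1\{j\in S\},\qquad\chi^2(P_S\|P_0)\le\tfrac83(k+1)s^2\le\frac k{128n}.\tag{14}$$

Draw $N=\lceil e^{k/64}\rceil$ independent uniform subsets $S_1,\dots,S_N$. Call $S$ *far* if $|S\setminus S_i|\ge k/8$ for every $i$. By Hoeffding's inequality, the expected fraction of sets that are not far is at most $Ne^{-k/32}=o(1)$.

By (14), each likelihood ratio $dP_S^n/dP_0^n$ has second moment at most $e^{k/128}$. Cauchy–Schwarz gives
$$\mathbb E\,\Big\|\frac1N\sum_iP_{S_i}^n-2^{-k}\sum_SP_S^n\Big\|_1\le\big(e^{k/128}/N\big)^{1/2}=o(1).$$
We can therefore fix the $S_i$ so that the average of the $P_{S_i}^n$ is within $o(1)$, in total variation, of the average of $P_S^n$ over far sets $S$.

Let $\Delta=sk/8$, and consider the claim $D\le1$, where
$$D(P'\|Q')=1+\Delta+\max_{S\text{ far}}\sum_{j\in S}2^j\big(H_j(P',Q')-H_j(P_S,Q)\big).$$
This is a privacy divergence. By (14), every pair $(P_{S_i},Q)$ satisfies the claim. A test of level $1/3$ with $n$ samples thus has average rejection probability at most $1/3+o(1)$ over the pairs $(P_S,Q)$ with $S$ far.

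For a fixed far set $S$, take
$$Z(x,y)=\Delta+\sum_{j\in S}2^j\big(\mathbf 1_{A_j}(x)-\gamma_j\mathbf 1_{A_j}(y)-H_j(P_S,Q)\big).$$
Its mean is at most $0$ under the claim, and equals $\Delta$ under $(P_S,Q)$. Since $\sum_{j\le i}2^j\le2^{i+1}$ and $P_S(i),Q(i)\le3\cdot4^{-i}$, we may take $V=\Theta(k)$. Also $|Z|=O(n^{1/4})$, which is below $2V/\Delta=\Theta(\sqrt n)$. Lemma A.2 gives $n_0=O(n/k)=O(n/\log n)$.

**Part 2.** The claim $R_\alpha\le0$ says that the two distributions are equal. For $1\le j\le k$, let $g_j=2^j(\mathbf 1_{A_j}-4^{-j})$, and define $P_j$ by $dP_j/dQ=1+ag_j/\sqrt n$.

We have $0\le\mathbb E_Q[g_ig_j]\le2^{-|i-j|}$. The likelihood ratio of $k^{-1}\sum_jP_j^n$ against $Q^n$ therefore has second moment at most
$$k^{-2}\sum_{i,j}\exp\big(a^22^{-|i-j|}\big)=1+o(1).$$
So a test of level $1/3$ with $n$ samples has average rejection probability at most $1/3+o(1)$ over the pairs $(P_j,Q)$.

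For a fixed $j$, apply Lemma A.2 with $Z=2^j(\mathbf 1_{A_j}(x)-\mathbf 1_{A_j}(y))$, $\Delta=3a/(4\sqrt n)$ and $V=3$. This gives $n_0=O(n/a^2)$. ∎
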